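\documentclass{article}

\usepackage{latexsym,amssymb,amsmath}

\newcommand{\set}[1]{\{#1\}}
\newcommand{\card}[1]{|#1|}
\newcommand{\eF}[1]{\mathbb{F}_{#1}}
\newcommand{\Zn}[1]{\mathbb{Z}_{#1}}
\newcommand{\Sym}[1]{\mathrm{Sym}(#1)}
\newcommand{\Alt}[1]{\mathrm{Alt}(#1)}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\SL}{\mathrm{SL}}
\newcommand{\PSL}{\mathrm{PSL}}
\newcommand{\len}{\mathrm{len}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\bigO}{\mathrm{O}}
\newcommand{\cstr}{\mathcal{C}}
\newcommand{\cls}{\mathcal{X}}
\newcommand{\fam}{\mathcal{F}}
\newcommand{\gc}{\textup{\textsc{gc}}}

\newenvironment{example}{\par\vspace{1ex}\noindent\emph{Example.}}{\hspace{0.5em}$\Diamond$\par\vspace{1ex}}
\newenvironment{proof}{\par\noindent\emph{Proof.}}{\hspace*{\fill}$\Diamond$\par\vspace{1ex}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}

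\title{Minimal Bases, Abelian Subgroups and Constraints in Arbitrary Groups of Symmetries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Pruning a search with symmetries requires finding, in a permutation
group $G$, an element that sends every point into a given list of at
most $k$ points. This problem is NP-complete even in Abelian groups. We
show that the Abelian subgroups of $G$ control its cost in general. Let
$r(G)$ be the largest number of non-trivial direct factors of an Abelian
subgroup of $G$. Using the classification of finite simple groups, we
prove that every minimal base of every finite permutation group $G$ has
$\bigO(r(G))$ points. This is optimal up to the constant for each
abstract group, and it allows all solutions to be listed in time
$k^{\bigO(r(G))}$ times a polynomial. Assuming a non-uniform form of the
exponential time hypothesis, we then determine, for every $k\geq2$ and
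for unbounded lists, all the subgroup-closed classes of finite groups on
which the problem is polynomial. Under this hypothesis such a class is
tractable exactly when the class of its Abelian members is.
\end{abstract}
keywords: symmetries, bases of permutation groups, complexity

\section{Introduction}\label{sec-intro}

A solver that knows the group of symmetries of its input still has to
pick, in this group, an element that is useful in the current state of
the search. Boy de la Tour and Echenim \cite{BE11} isolated this task as
the \emph{group constraint} problem: given generators of a permutation
group $G$ and a list of at most $k$ allowed images for each point, find
an element of $G$ that respects all the lists. They asked which
restrictions on the group make it polynomial, and settled the case of
elementary Abelian $p$-groups. For these groups and $k\geq 2$, the
problem is polynomial if $k=p=2$ and NP-complete otherwise.

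Other special cases have been studied. They include automorphism groups
of graphs \cite{Lubiw81,KKZ}, and Abelian groups with one or two
generators when the lists consist of consecutive integers
\cite{Rosowski25}. Constraints over the powers of one fixed group are
treated in \cite{FV98,Feder05}. These results do not say what makes an
arbitrary group easy or hard.

The general purpose method is to choose a \emph{base}, i.e., a set of
points whose images determine an element of the group, and to try the
allowed images of these points. Its cost is exponential in the size of
the base. Bases that are minimal for inclusion are easy to compute, so
one would like to know how large they can be. Cameron \cite{Cameron14}
studied their largest size over all actions of a group, and bounded it by
the largest size of an independent set of elements. Harper
\cite{Harper23} bounded independent generating sets by a polynomial in
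the total number of generators of the Sylow subgroups, one for each
prime. His proof builds on the bounds of Gill and Liebeck \cite{GL23} for
primitive actions of groups of Lie type. A related Helly number, for
cosets, is computed for Abelian groups in \cite{DS11}.

There is one obvious cause of large minimal bases: a subgroup that is a
direct product of many cyclic groups. Our main result is that, up to a
constant factor, there is no other. If $r(G)$ is the largest number of
factors of such a product in the finite group $G$, then every minimal
base in every faithful action of $G$ has $\bigO(r(G))$ points.
Equivalently, if some subgroups of $G$ intersect trivially, then
$\bigO(r(G))$ of them already do. We know of no earlier linear bound of
this kind. It cannot be obtained by bounding independent sets, since
these may have size quadratic in $r(G)$ \cite{Olshanskii78}. The proof
depends on the classification of finite simple groups.

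Section \ref{sec-def} fixes notations and lists the results we borrow,
and Section \ref{sec-cstr} defines the problem and its parameters. The
bound on bases is proved in Section \ref{sec-bases} (Theorem
\ref{thm-base}). Section \ref{sec-solv} derives algorithms for arbitrary
groups, including a faster one for $k=2$ that extends the linear algebra
of \cite{BE11}. In Section \ref{sec-hard} we prove matching lower bounds
under a non-uniform exponential time hypothesis. Under this hypothesis,
this answers the question of \cite{BE11} for all list sizes and all
classes of abstract groups that are closed under taking subgroups
(Theorem \ref{thm-class}).

\section{Definitions}\label{sec-def}

All groups are finite, apart from the ambient groups
$\GL(d,\mathbb{C})$. Logarithms are in base 2, and constants hidden by
$\bigO$ and $\Omega$ are absolute unless stated otherwise. We refer to
\cite{Aschbacher,Huppert} for general group theory, including coprime
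action and the three subgroups lemma, to \cite{GLS} for simple groups,
and to \cite{Seress} for the polynomial algorithms that test membership,
compute pointwise stabilizers and find an element with prescribed images.

A \emph{section} of $G$ is a quotient of a subgroup. We write $\Phi(G)$
for the Frattini subgroup, $O_p(G)$ for the largest normal $p$-subgroup,
$\card{G}_p$ for the order of a Sylow $p$-subgroup and $\mu(G)$ for the
least degree of a faithful action. The length $\len(G)\leq\log\card{G}$
of a longest chain of subgroups is additive in extensions, and
$\len(\Sym{m})\leq 3m/2$ \cite{CST89}.

Let $G\leq\Sym{A}$ and $n=\card{A}$. The image of $a\in A$ by $g$ is
$a^g$, and $G_{(\Delta)}$ is the pointwise stabilizer of
$\Delta\subseteq A$. The set $\Delta$ is a \emph{base} if
$G_{(\Delta)}=1$, and it is a \emph{minimal} base if moreover no proper
subset is a base.

\begin{definition}
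$r(G)$ is the largest $r$ such that $G$ contains a direct product of $r$
groups of prime order. The primes need be neither equal nor distinct.
\end{definition}

We use the following known results.
\begin{itemize}
\item[(K1)] If a morphism maps $Y$ onto $X$ and maps no proper subgroup
  of $Y$ onto $X$, then its kernel lies in $\Phi(Y)$. In this case
  $\card{X}$ and $\card{Y}$ have the same prime divisors, and nilpotent
  normal subgroups of $X$ have nilpotent preimages \cite[III.3]{Huppert}.
\item[(K2)] A finite subgroup of $\GL(d,\mathbb{C})$ has an Abelian
  normal subgroup of index $2^{\bigO(d^2)}$ (a weak form of
  \cite{Collins07}), and of index at most $2^{4d}$ if it is solvable
  \cite{Dornhoff70}.
\item[(K3)] Let $q$ be a power of $p$. A subgroup of $\GL(d,q)$ embeds in
  $\GL(d,\mathbb{C})$ if its order is prime to $p$, and also, by the
  Fong--Swan theorem, if it is solvable and irreducible
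  \cite[Part III]{Serre}.
\item[(K4)] Let $K\leq\GL(d,q)$, where $q$ is a power of a prime
  $p\geq2d+2$, and let $K^+$ be generated by the $p$-elements of $K$.
  Then $K^+/O_p(K)$ is a possibly empty central product of quasisimple
  groups of Lie type in characteristic $p$. This comes from
  \cite[Theorem B]{Guralnick99}; see Proposition 7 of \cite{GHTT} and
  Step 1 of its proof, applied to the direct sum of the composition
  factors of the natural module.
\item[(K5)] In such a quasisimple group, a proper subgroup that contains
  a Sylow $p$-subgroup lies in a proper parabolic subgroup (Tits' lemma,
  see \cite[Section 2.6]{GLS}). It therefore has a non-trivial normal
  $p$-subgroup.
\end{itemize}

\section{Constraints on symmetries}\label{sec-cstr}

Following \cite{BE11}, a \emph{$k$-constraint} is a function $\cstr$ that
assigns to each $a\in A$ a set $\cstr(a)\subseteq A$ of at most $k$
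points. A permutation $g$ \emph{satisfies} $\cstr$ if $a^g\in\cstr(a)$
for all $a$. We allow $k=\infty$, which means that the lists are
unrestricted.

\begin{definition}
Let $\cls$ be a class of groups closed under isomorphism. An instance of
$\gc_k(\cls)$ consists of a set $A$, generators of a group
$G\leq\Sym{A}$ that is promised to belong to $\cls$, and a
$k$-constraint $\cstr$. The question is whether some $g\in G$ satisfies
$\cstr$. We call $\cls$ \emph{subgroup-closed} if it contains all the
subgroups of its members.
\end{definition}

Our algorithms also return a solution when there is one. Searching in a
coset $Hg$ amounts to searching in $H$, since $hg$ satisfies $\cstr$ iff
$h$ satisfies the $k$-constraint $a\mapsto\cstr(a)^{g^{-1}}$. The
complexity will be governed by the following parameters, all of which are
attained on Abelian subgroups.

\begin{definition}
$\sigma_2(G)$ is the largest $t$ such that $G$ contains a direct product
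$\prod_{i=1}^t(\Zn{m_i}\times\Zn{m_i})$ with all $m_i\geq3$. For
$3\leq k<\infty$ we let $\sigma_k(G)=r(G)$. Finally, $\sigma_\infty(G)$
is the logarithm of the largest order of an Abelian subgroup of $G$.
\end{definition}

\begin{example}
We have $r(\Sym{n})=\lfloor n/2\rfloor$, and the minimal bases of the
natural action have $n-1$ points. The cyclic group of order $2^t$ has
length $t$, but $r=1$ and its minimal bases have one point. Cyclic groups
and elementary Abelian 2-groups have $\sigma_2=0$.
\end{example}

\section{From bases to Abelian subgroups}\label{sec-bases}

Here is the plan of the proof. Solvable groups are treated first, by
building an Abelian subgroup and a base at the same time. We then attach
a cost to each non-Abelian simple group, and show that a product of
simple groups occurring as a section of $G$ has total cost $\bigO(r(G))$.
The difficulty there is that commuting elements of a section need not
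come from commuting elements of $G$. Finally we show that a number of
points proportional to this cost brings us back to the solvable case.

Throughout this section $G\leq\Sym{A}$ and a base $B$ of $G$ are fixed.
For $H\leq G$, let $b(H)$ be the least size of a subset of $B$ that is a
base of $H$. Clearly $b(H)\leq\card{\Delta}+b(H_{(\Delta)})$ for
$\Delta\subseteq B$. A non-trivial subgroup moves some point of $B$, so
$b(H)\leq\len(H)$. If $\Delta$ is a base of $N\unlhd H$ then
$H_{(\Delta)}$ embeds in $H/N$. Hence, as for the related statistics of
\cite{GLS22},
\begin{equation}\label{eq-ext}
b(H)\leq b(N)+\len(H/N).
\end{equation}
If $H$ is Abelian, its elements of prime order generate a group of length
$r(H)$, and a base of this group is a base of $H$. Thus $b(H)\leq r(H)$
in that case.

\subsection{Solvable groups}

\begin{lemma}\label{lem-solv}
If $H\leq G$ is solvable then $b(H)\leq6r(H)$.
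\end{lemma}
\begin{proof}
We build subgroups $H=H_0>H_1>\cdots$ and Abelian subgroups
$1=Z_0<Z_1<\cdots$ of $H$ such that $H_i$ normalizes $Z_i$ and
$H_i\cap Z_i=1$. As long as $C_{H_{i-1}}(Z_{i-1})\neq1$, choose in this
centralizer a minimal normal subgroup $N_i$ of $H_{i-1}$. It is
elementary Abelian, say of order $p_i^{t_i}$. Let $Z_i=Z_{i-1}\times
N_i$, and let $H_i$ be the pointwise stabilizer in $H_{i-1}$ of a base of
$N_i$ made of at most $t_i$ points of $B$. Since $H_{i-1}\cap Z_i=N_i$
and $H_i\cap N_i=1$, the invariants are maintained.

Suppose the process stops at $H_m$, and let $t=\sum_it_i=r(Z_m)\leq
r(H)$. At most $t$ points have been fixed. The group $H_m$ acts
faithfully on $Z_m$, so it embeds in the product of the groups
$H_{i-1}/C_{H_{i-1}}(N_i)$. These are solvable irreducible subgroups of
$\GL(t_i,p_i)$, hence $H_m$ embeds in $\GL(t,\mathbb{C})$ by (K3). Now
(K2) and (\ref{eq-ext}) give $b(H_m)\leq r(H)+4t$, and so $b(H)\leq
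r(H)+5t\leq6r(H)$.
\end{proof}

\subsection{Weights of a coprime action}

Let an Abelian group $E$ of order prime to $p$ act on a $p$-group $Q$. A
\emph{weight} of $Q$ is a character $E\to\overline{\mathbb{F}}_p^{\,*}$
that occurs, after extension of scalars, in an $E$-invariant elementary
Abelian section of $Q$. If $Q_0\unlhd Q$ is invariant, the weights of $Q$
are those of $Q_0$ together with those of $Q/Q_0$. By coprime action, $E$
centralizes $Q$ iff all weights are trivial, and for $E'\leq E$ the
weights of $C_Q(E')$ are the weights of $Q$ that are trivial on $E'$.

The first lemma is a variant of Thompson's $A\times B$ lemma that keeps
track of each weight.

\begin{lemma}\label{lem-AB}
Let $E\times R$ act on $Q$, where $R$ is a $p$-group. Then every weight
of $Q$ is a weight of $C_Q(R)$.
\end{lemma}
\begin{proof}
Let $\chi$ be a weight, and let $M$ be minimal among the
$(E\times R)$-invariant subgroups of $Q$ that have weight $\chi$. We show
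that $L=[M,R]$ is trivial. The subgroup $\Phi(M)L$ is proper in $M$, so
$\chi$ is a weight of $V=M/\Phi(M)L$ and not of $L$. By Maschke's theorem
and minimality, $V$ is an irreducible $E$-module.

Suppose $L\neq1$. In the $p$-group $M\rtimes R$ we have
$L_1=[L,MR]\,\Phi(L)<L$. For $y\in R$, the map $x\mapsto[x,y]L_1$ is a
morphism from $M$ to $L/L_1$. It commutes with $E$ and is trivial on
$\Phi(M)L$. For some $y$ it is non-trivial, and then it embeds $V$ in
$L/L_1$. Hence $\chi$ is a weight of $L$, a contradiction.
\end{proof}

The second lemma starts with the reduction of Hall and Higman
\cite{HH56}.

\begin{lemma}\label{lem-piece}
Let $\chi$ be a weight of $Q$ of prime order $s$, and let $e$ be the
order of $p$ modulo $s$. Let $M$ be minimal among the $E$-invariant
subgroups of $C_Q(\ker\chi)$ that $E$ does not centralize. Then
$M=[M,E]$ has exponent dividing $p^2$, the group $\Phi(M)$ is centralized
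by $M$ and by $E$, and $V=M/\Phi(M)$ is an irreducible $E$-module with
kernel $\ker\chi$. Moreover $M$ has an Abelian subgroup whose image in
$V$ has dimension at least $e/2$.
\end{lemma}
\begin{proof}
By minimality and coprime action, $E$ centralizes $\Phi(M)$, we have
$M=[M,E]$, and $V$ is irreducible and non-trivial. By the three subgroups
lemma, $[M,E]=M$ centralizes $\Phi(M)$. Therefore
$[x,y]^p=[x^p,y]=1$ for $x,y\in M$, and $M'$ is elementary Abelian. As
$E$ fixes no non-trivial element of $M/M'=[M/M',E]$, we get $\Phi(M)=M'$.
This bounds the exponent.

Identify $V$ with $\eF{p^e}$, on which $E$ acts by multiplication by the
$s$-th roots of unity. If $e=1$ then $M$ is cyclic, so assume $e>1$, in
which case $s$ is odd. The commutator map, followed by any linear form on
$M'$, is an $E$-invariant alternating form $\beta$ on $V$. Like every
$\eF{p}$-bilinear form, it can be written in a unique way as
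\[\beta(x,y)=\sum_{i=0}^{e-1}\mathrm{Tr}(\lambda_i\,x\,y^{p^i}),
\qquad\lambda_i\in\eF{p^e}.\]
Invariance forces $\lambda_i=0$ unless $s$ divides $1+p^i$, that is,
unless $i=e/2$. So $M$ is Abelian if $e$ is odd. If $e$ is even, then on
the subfield $\eF{p^{e/2}}$ the value $\beta(x,y)$ depends only on $xy$.
For odd $p$ this restriction is both symmetric and alternating, hence
zero. For $p=2$ we may write $xy=z^2$ in the subfield, and
$\beta(x,y)=\beta(z,z)=0$. This holds for every $\beta$, so the preimage
of the subfield in $M$ is Abelian.
\end{proof}

We will need many such subgroups $M$ that commute with each other. For
$v\in\eF{s}^\nu$, let $\dist(v)$ be the Hamming distance from $v$ to the
nearest constant vector. We say that $v$ is \emph{spread} if
$\dist(v)\geq2$.

\begin{lemma}\label{lem-family}
Let $\nu\geq16$ and let $\chi\in\eF{s}^\nu$ be spread. There is a set
$\fam$ of at least $\nu^2/49$ vectors, all obtained by permuting the
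coordinates of $\chi$, such that $x\psi+y\psi'$ is spread for all
distinct $\psi,\psi'\in\fam$ and all $(x,y)\neq(0,0)$ in $\eF{s}^2$.
\end{lemma}
\begin{proof}
After adding a constant vector we may assume that $0$ is a most frequent
value of $\chi$. Choose two coordinates $u,v$ where $\chi$ is not zero.
Each of the values $\chi_u,\chi_v$ occurs at most $\nu/2$ times. So there
are disjoint sets $I,J$ of $\lfloor\nu/5\rfloor\geq\nu/7$ coordinates,
other than $u$ and $v$, such that $\chi_i\neq\chi_u$ on $I$ and
$\chi_j\neq\chi_v$ on $J$. If $\dist(\chi)\leq7$ we take $I$ and $J$
among the zeros of $\chi$. For $(i,j)\in I\times J$, let $\psi_{ij}$ be
obtained from $\chi$ by exchanging coordinates $u$ and $i$, and
coordinates $v$ and $j$.

Consider $\xi=x\psi_{ij}+y\psi_{i'j'}$ with, say, $i\neq i'$. It is spread
if exactly one of $x,y$ is zero, so assume $xy\neq0$. If
$\dist(\chi)\leq7$ or $x+y=0$, then $\xi$ has at most 14 non-zero
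coordinates, among which are $i$ and $i'$. It then has at least two zero
and two non-zero coordinates, so it is spread. In the remaining case
$\xi$ agrees with $(x+y)\chi$ outside at most 6 coordinates, and
$\dist(\xi)\geq8-6$. In particular the $\psi_{ij}$ are distinct, and they
form the required set.
\end{proof}

\subsection{Lifting Abelian sections}

The following groups have an Abelian normal subgroup whose rank survives,
up to a constant factor, in every extension.

\begin{definition}
Let $p\neq s$ be primes, let $e$ be the order of $p$ modulo $s$, and let
$\nu=1$ or $\nu\geq16$. Let $U$ be the additive group of $\nu\times\nu$
matrices over $\eF{p^e}$, and $W$ the group of monomial $\nu\times\nu$
matrices whose non-zero entries are $s$-th roots of unity. An element
$g\in W$ acts on $U$ by $u\mapsto ug$ if $\nu=1$, and by $u\mapsto
g^{\mathsf T}ug$ otherwise. The group $X(p,s,\nu)=U\rtimes W$ is a
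\emph{cell} of \emph{characteristic} $p$ and \emph{dimension} $\nu^2e$.
\end{definition}

Let $E$ be the diagonal subgroup of $W$. We identify its characters with
the vectors of $\eF{s}^\nu$. Then $U$ has the weight $\theta=(1)$ if
$\nu=1$, and the spread weight $\theta=(1,1,0,\ldots,0)$ otherwise.

\begin{lemma}\label{lem-onecell}
Let a group $N$ act on a $p$-group $Q$. Assume that $E\unlhd N$, that $N$
induces every permutation of the coordinates of $E$, and that $\theta$ is
a weight of $Q$. Then $Q$ has an Abelian subgroup $Z$ of exponent
dividing $p^2$ such that $\card{Z:Z\cap C_Q(E)}\geq p^{\nu^2e/98}$.
\end{lemma}
\begin{proof}
For $\nu=1$ this follows from Lemma \ref{lem-piece}. Otherwise, let $M$
be minimal among the $N$-invariant subgroups of $Q$ that have a spread
weight. Then $\Phi(M)$ has no spread weight. The weights of $M$ are
closed under permutation of coordinates, so Lemma \ref{lem-family} yields
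a set $\fam$ of weights of $M$. For $\psi\in\fam$, let $M_\psi\leq
C_M(\ker\psi)$ and its Abelian subgroup $Z_\psi$ be given by Lemma
\ref{lem-piece}.

Let $\psi\neq\psi'$ be in $\fam$. They are linearly independent, since
$0$ is not spread. The group $[M_\psi,M_{\psi'}]$ lies in
$C_{\Phi(M)}(\ker\psi\cap\ker\psi')$. A weight of the latter is a
combination of $\psi$ and $\psi'$ that is not spread, so it is zero.
Hence $E$ centralizes $[M_\psi,M_{\psi'}]$. The group $E'=\ker\psi'$ also
centralizes $M_{\psi'}$, so by the three subgroups lemma $M_{\psi'}$
centralizes $[M_\psi,E']$. As $E=E'\ker\psi$, we have
$[M_\psi,E']=M_\psi$. Thus the groups $M_\psi$ commute with each other.

Let $\Pi$ be their product and $\Pi_0$ the product of the $\Phi(M_\psi)$,
which $E$ centralizes. The images of the $M_\psi$ in $\Pi/\Pi_0$ are
non-trivial irreducible modules with distinct kernels. So $\Pi/\Pi_0$ is
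their direct sum, and $C_\Pi(E)=\Pi_0$. The image of $Z=\prod_\psi
Z_\psi$ in this sum has dimension at least
$\card{\fam}\,e/2\geq\nu^2e/98$.
\end{proof}

\begin{lemma}\label{lem-lift}
If a direct product of cells of total dimension $D$ is a section of $G$,
then $r(G)\geq D/196$.
\end{lemma}
\begin{proof}
Let $X=\prod_j(U_j\rtimes W_j)$ be this product, and let $Y\leq G$ be of
least order among the subgroups that map onto $X$. By (K1) the preimage
$F$ of $\prod_jU_j$ is nilpotent. Its Sylow subgroups commute, so we may
treat each prime $p$ separately. Let $P$ be the Sylow $p$-subgroup of
$F$, and number the cells of characteristic $p$ from $1$ to $m$. It
suffices to prove that $r(P)\geq\sum_{j=1}^m\nu_j^2e_j/196$.

After factoring out the other Sylow subgroups of $F$, we may assume that
$Y/P=\prod_jW_j$. The diagonal subgroups of $W_1,\ldots,W_m$ generate a
normal subgroup of order prime to $p$. By the Schur--Zassenhaus theorem
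it lifts to a subgroup $E_1\times\cdots\times E_m$ of $Y$, and by the
Frattini argument the normalizer $N$ of this subgroup maps onto $Y/P$.
Thus $N$ normalizes each $E_j$ and induces every permutation of its
coordinates. Write $E^{(j)}=E_j\times\cdots\times E_m$, and extend the
weight $\theta_j$ of $U_j$ trivially to the other factors. Since $P$ maps
onto $U_1\times\cdots\times U_m$, all the $\theta_j$ are weights of $P$.

Define $N$-invariant subgroups by
\[Q_1=P,\qquad R_j=C_{Q_j}(E^{(j+1)}),\qquad Q_{j+1}=C_{Q_j}(R_j).\]
Suppose that $\theta_j,\ldots,\theta_m$ are weights of $E^{(j)}$ on
$Q_j$. Then $\theta_j$ is a weight of $E_j$ on $R_j$. Lemma \ref{lem-AB},
applied to the action of $E^{(j+1)}\times R_j$ on $Q_j$, shows that
$\theta_{j+1},\ldots,\theta_m$ are weights of $E^{(j+1)}$ on $Q_{j+1}$.
By induction, Lemma \ref{lem-onecell} applies to every $R_j$ and gives an
Abelian subgroup $Z_j\leq R_j$.

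For $i<j$ the group $R_i$ is centralized by $R_j$ and by $E_j$. Hence
$Z=Z_1\cdots Z_m$ is Abelian of exponent dividing $p^2$, and
$Z_j\cap Z_1\cdots Z_{j-1}\leq C_P(E_j)$. It follows that
\[2\,r(Z)\ \geq\ \log_p\card{Z}\ \geq\ \sum_{j=1}^m\nu_j^2e_j/98.\]
\end{proof}

\subsection{The cost of a simple group}

Fix one description for each non-Abelian simple group $T$. Its
\emph{cost} $w(T)$ is $m$ if $T=\Alt{m}$. It is $l^2f$ if $T$ is of Lie
type, of untwisted rank $l$ over $\eF{q}$ with $q=p^f$. It is $1$ for the
sporadic groups and the Tits group. We recall that
$\log\card{\mathrm{Out}(T)}=\bigO(w(T))$. We also recall that a group $T$
of Lie type is a central quotient of a subgroup of $\GL(d,q^6)$ for some
$d=d(T)=\bigO(l)$; the exponent 6 covers all twisted types. We say that
$T$ has \emph{large characteristic} if it is of Lie type and
$p\geq2d(T)+2$.

\begin{lemma}\label{lem-cells}
Every non-Abelian simple group $T$ has a section that is a direct product
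of cells of the same characteristic, of total dimension $\Omega(w(T))$.
\end{lemma}
\begin{proof}
The group $\Alt{m}$ contains the direct product of $\lfloor m/4\rfloor$
copies of $\Alt{4}=X(2,3,1)$.

Let $T$ be of Lie type with $l\geq256$, and let $\nu=\lfloor
l/16\rfloor$. Then $T$ is classical, and a Levi subgroup provides a
section $\PSL(8\nu,q)$. By Zsigmondy's theorem there is a prime $s$,
necessarily odd, modulo which $p$ has order $4f$. The matrices
\[\begin{pmatrix}1&u\\0&1\end{pmatrix}\quad(u\in U)\qquad\mbox{and}\qquad
\begin{pmatrix}(g^{\mathsf T})^{-1}&0\\0&g\end{pmatrix}\quad(g\in W)\]
generate a copy of $X(p,s,\nu)$ in $\SL(2\nu,q^4)\leq\SL(8\nu,q)$. As $s$
is odd it contains no non-trivial scalar, so it embeds in $\PSL(8\nu,q)$.
Its dimension is $4\nu^2f$.

Let $T$ be of Lie type with $l<256$ and $f\geq7$. There is an odd prime
$s$ modulo which $p$ has order $f$. Either $T$ has a section $\PSL(2,q)$
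or it is a Suzuki group. A Borel subgroup of either group has a section
$X(p,s,1)$, of dimension $f$.

In all other cases $w(T)$ is bounded, so one cell is enough. By Schmidt's
theorem \cite[III.5]{Huppert}, a minimal non-nilpotent subgroup of $T$
has a quotient that is a cell with $\nu=1$.
\end{proof}

Together with Lemma \ref{lem-lift} this gives:

\begin{corollary}\label{cor-cost}
If a direct product of non-Abelian simple groups $T_j$ is a section of
$G$, then $\sum_jw(T_j)=\bigO(r(G))$.
\end{corollary}

\begin{lemma}\label{lem-small}
If $T$ does not have large characteristic then $\len(T)=\bigO(w(T))$.
\end{lemma}
\begin{proof}
Only the groups of Lie type need an argument. It suffices to show that if
$q=p^f$ and $p\leq2d+1$, then $\card{\GL(d,q)}$ has $\bigO(d^2f)$ prime
factors, counted with multiplicity. As this order is at most $p^{d^2f}$,
at most $2d^2f$ of the factors are $\geq\sqrt p$.

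Let $s<\sqrt p$ be prime, with valuation $v_s$. If $s$ is odd and $q$ has
order $e$ modulo $s$, then $v_s(q^i-1)$ is at most $v_s(q^e-1)+v_s(i)$
when $e$ divides $i$, and is zero otherwise. If $s=2$ it is at most
$v_2(q^2-1)+v_2(i)$. In both cases $\sum_{i=1}^dv_s(q^i-1)\leq2d\log
q+d$. So these primes contribute at most $\sqrt p\,(2df\log
p+d)=\bigO(pdf)=\bigO(d^2f)$ factors.
\end{proof}

\subsection{Groups of large characteristic}

In large characteristic the length of $T$ is not bounded in terms of its
cost, because tori may contain long chains. We use a quantity that
ignores tori, and that plays the part of the dimension of algebraic
subgroups in \cite{GL23}. Let $q=p^f$ with $p\geq2d+2$. For
$K\leq\GL(d,q)$ let
\[\varphi(K)=\log_p\card{K}_p+\log_p\card{K/O_p(K)}_p.\]
This is an integer between $0$ and $d^2f$.

\begin{lemma}\label{lem-phi}
Let $H\leq K\leq\GL(d,q)$, with $p\geq2d+2$.
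\begin{enumerate}
\item[(a)] $\varphi(H)\leq\varphi(K)$, and equality implies $H^+=K^+$.
\item[(b)] If $K=K^+$ and $H\unlhd K$ then $[H,K]\leq H^+$.
\item[(c)] $K/K^+$ has an Abelian normal subgroup of index
  $2^{\bigO(d^2)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $Q=O_p(K)$.

(a) Since $H\cap Q\leq O_p(H)$, each term of $\varphi(H)$ is at most the
corresponding term of $\varphi(K)$. If equality holds then $H$ contains a
Sylow $p$-subgroup of $K$, and $O_p(H)=Q$. Let $S$ be one of the
quasisimple factors of $K^+/Q$ given by (K4). The group $S\cap(H^+/Q)$
contains a Sylow $p$-subgroup of $S$. It is normal in $H^+/Q$, so it has
no non-trivial normal $p$-subgroup. By (K5) it equals $S$. Hence
$H^+=K^+$.

(b) By (K4), $[H,K]Q/Q$ is the product of the quasisimple factors that
lie in $HQ/Q$. They are generated by $p$-elements, so they lie in
$H^+Q/Q$. Thus $[H,K]\leq H^+Q\cap H=H^+(Q\cap H)=H^+$.

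(c) By (K1), a minimal subgroup of $K$ that maps onto $K/K^+$ has order
prime to $p$. Apply (K3) and (K2) to it.
\end{proof}

\begin{lemma}\label{lem-large}
If $K\leq G$ embeds in a direct product of simple groups
$T_1,\ldots,T_m$ of large characteristic, then $b(K)\leq
6r(G)+\bigO(\sum_jw(T_j))$.
\end{lemma}
\begin{proof}
Let $w=\sum_jw(T_j)$. By taking a preimage, we write $K$ as a central
quotient of a subgroup $\tilde K$ of $\prod_j\GL(d_j,p_j^{f_j})$, where
$p_j\geq2d_j+2$ and $\sum_jd_j^2f_j=\bigO(w)$. Thus $\tilde K$ acts on
$A$ with Abelian kernel. Let $\pi_j$ be the $j$-th projection. In the
$j$-th factor, $\varphi$ and $^+$ refer to the prime $p_j$.

For $X\leq\tilde K$, let $X^\circ=X\cap\prod_j\pi_j(X)^+$, and let $D(X)$
be the last term of the derived series of $X^\circ$. Both are normal in
$X$ and monotonic in $X$. Let $X_j$ be the subgroup of the elements of
$X$ whose first $j-1$ coordinates are trivial, and let
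\[\Psi(X)=\sum_{j=1}^m\varphi(\pi_j(X_j))=\bigO(w).\]

We claim that if $D=D(X)$ and $H<D$, then $\Psi(H)<\Psi(D)$. The group
$\pi_j(D)$ is perfect and normal in $\pi_j(X)^+$, so
$\pi_j(D)=\pi_j(D)^+$ by Lemma \ref{lem-phi}(b). If the claim fails, then
$\pi_j(H_j)^+=\pi_j(D_j)^+$ for all $j$ by Lemma \ref{lem-phi}(a). Part
(b), applied to $\pi_j(D_j)\unlhd\pi_j(D)$, now gives
$\pi_j([D_j,D])\leq\pi_j(H_j)$. Therefore $[D_j,D]\leq H_jD_{j+1}$.
Whenever $D=HD_j$, we deduce from the fact that $D$ is perfect that
\[D=[D,D]\leq H[D_j,D]\leq HD_{j+1}.\]
As $D_1=D$ and $D_{m+1}=1$, induction yields $D=H$. This contradiction
proves the claim.

Start with $X=\tilde K$. If $D(X)\neq1$, this perfect group is not in the
kernel of the action, so it moves a point $a\in B$. Replace $X$ by the
stabilizer of $a$ in $X$. Then $D(X)$ decreases strictly, and so does
$\Psi(D(X))$. After $\bigO(w)$ steps we reach a group $X$ for which
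$X^\circ$ is solvable. The quotient $X/X^\circ$ embeds in
$\prod_j\pi_j(X)/\pi_j(X)^+$. By Lemma \ref{lem-phi}(c), $X$ therefore
has a solvable normal subgroup of index $2^{\bigO(w)}$. So does its image
in $K$, which is the stabilizer in $K$ of the chosen points. We conclude
by (\ref{eq-ext}) and Lemma \ref{lem-solv}.
\end{proof}

\subsection{The size of minimal bases}

\begin{theorem}\label{thm-base}
There is an absolute constant $c_0$ such that every minimal base of every
finite permutation group $G$ has at most $c_0\,r(G)$ points. If $G$ is
solvable, it has at most $6r(G)$ points.
\end{theorem}
\begin{proof}
If $B$ is minimal then $\card{B}=b(G)$, so the solvable case is Lemma
\ref{lem-solv}. In general, let $R$ be the solvable radical of $G$. By
the same lemma it has a base $\Delta\subseteq B$ of size at most $6r(G)$.
The group $H=G_{(\Delta)}$ embeds in $\bar G=G/R$.

Let $S=T_1\times\cdots\times T_m$ be the socle of $\bar G$, and let
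$w=\sum_jw(T_j)$. By Corollary \ref{cor-cost}, $w=\bigO(r(G))$. The group
$\bar G/S$ embeds in an extension of $\prod_j\mathrm{Out}(T_j)$ by a
subgroup of $\Sym{m}$, so it has length $\bigO(w)$. Let $S_0\unlhd\bar G$
be the product of the $T_j$ of large characteristic. By Lemma
\ref{lem-small}, $\len(\bar G/S_0)=\bigO(w)$. Let $K$ consist of the
elements of $H$ whose image lies in $S_0$. By (\ref{eq-ext}) and Lemma
\ref{lem-large},
\[b(G)\ \leq\ \card{\Delta}+b(K)+\len(H/K)\ \leq\ 12\,r(G)+\bigO(w)\ =\
\bigO(r(G)).\]
\end{proof}

\begin{corollary}\label{cor-helly}
Every family of subgroups of a finite group $G$ with trivial intersection
has a subfamily of at most $c_0\,r(G)$ members with trivial intersection.
\end{corollary}
\begin{proof}
Let $G$ act on the disjoint union of the coset spaces of these subgroups.
The action is faithful, and the trivial cosets form a base. This base
contains a minimal one.
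\end{proof}

Both statements are optimal up to the constant for every abstract group
$G$. Take in $G$ a direct product of $r(G)$ groups of prime order, and
omit each factor in turn. The resulting $r(G)$ subgroups intersect
trivially, and no proper subfamily does. Note also that the intersection
has to be trivial. There are $p$-groups $G$ that need $\Omega(r(G)^2)$
generators, with $r(G)$ arbitrarily large \cite{Olshanskii78}, and as
many maximal subgroups are then needed to obtain $\Phi(G)$ as an
intersection.

\section{Solving constraints}\label{sec-solv}

\subsection{Lists of bounded size}

\begin{theorem}\label{thm-k}
For finite $k\geq1$, a $k$-constraint has at most $k^{c_0r(G)}$ solutions
in any permutation group $G$. They can be listed in time $k^{c_0r(G)}$
times a polynomial in the size of the input.
\end{theorem}
\begin{proof}
Start with $B=A$, and delete points as long as $B$ remains a base. This
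takes polynomial time, and at the end $\card{B}\leq c_0r(G)$ by Theorem
\ref{thm-base}. For each choice of allowed images for the points of $B$,
compute the unique element of $G$ with these images, if it exists, and
test it against $\cstr$.
\end{proof}

The algorithm does not have to compute $r(G)$, or any Abelian subgroup.

\subsection{Lists with at most 2 elements}

When $k=2$ the search itself can be moved into an Abelian subgroup.

\begin{lemma}\label{lem-toab}
Given $G$ and a 2-constraint $\cstr$, one can in polynomial time either
find that there is no solution, or compute a coset of an Abelian subgroup
of $G$ that contains all the solutions.
\end{lemma}
\begin{proof}
By bipartite matching, find $g_0\in\Sym{A}$ that satisfies $\cstr$. If
there is none we are done. Draw an arc from $a$ to $a'\neq a$ whenever
$(a')^{g_0}\in\cstr(a)$. Each point has at most one outgoing arc, so the
directed cycles are disjoint. Seen as permutations, they generate an
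Abelian group $Y$. If $g$ satisfies $\cstr$, then every non-trivial cycle
of $gg_0^{-1}$ is one of these cycles. So all the solutions lie in $G\cap
Yg_0$, which is empty or a coset of $G\cap Y$. By Luks' algorithm
\cite{Luks82,Luks93}, the intersection of a permutation group with a
coset of a solvable one can be computed in polynomial time.
\end{proof}

The next lemma extends the linear algebra method of \cite{BE11}.

\begin{lemma}\label{lem-affine}
2-constraints can be solved in polynomial time in the Abelian groups $Z$
that are the product of an elementary Abelian 2-group and a cyclic group
of odd order.
\end{lemma}
\begin{proof}
On each orbit $O$ the group induced by $Z$ is regular, so at most two of
its elements satisfy $\cstr$ on $O$. If there is none, the instance has
no solution. Otherwise call them $u_O$ and $v_O$, possibly with
$u_O=v_O$. Take one unknown $x_O\in\eF{2}$ per orbit, and let $z(x)$ act
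on $O$ as $u_O$ if $x_O=0$ and as $v_O$ if $x_O=1$. The solutions are the
permutations $z(x)$ whose $p$-part $z(x)_p$ lies in $Z$ for every prime
$p$ dividing $\card{Z}$. We express each of these conditions by linear
equations over $\eF{2}$.

The 2-part $z(x)_2$ is an affine function of $x$. Its values lie in the
$\eF{2}$-vector space formed by the product of the Sylow 2-subgroups of
the induced groups, of which the Sylow 2-subgroup of $Z$ is a subspace.
This gives linear equations.

For odd $p$, the Sylow $p$-subgroup $S$ of $Z$ is cyclic, so it acts
faithfully on some orbit. Hence $\card{S}\leq n$, and at most two
elements $y\in S$ are of the form $z(x)_p$. For each of them, the
equation $z(x)_p=y$ prescribes $x_O$ for exactly those orbits where $u_O$
and $v_O$ have different $p$-parts. The condition $z(x)_p\in S$ thus
defines a union of at most two cosets of one subspace. Over $\eF{2}$ such
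a union is empty or affine, and it is found by running through $S$.

Gaussian elimination solves the resulting system.
\end{proof}

\begin{theorem}\label{thm-2}
A 2-constraint can be solved in any permutation group $G$ in time
$8^{\sigma_2(G)}$ times a polynomial in the size of the input.
\end{theorem}
\begin{proof}
By Lemma \ref{lem-toab} we may replace $G$ by an Abelian subgroup $Z$.
Let $Z^2$ be its subgroup of squares, and let $t_p$ be the rank of the
Sylow $p$-subgroup of $Z^2$. Then $Z$ contains $\Zn{4}^{t_2}$, and
$\Zn{p}^{t_p}$ for odd $p$, so $\sum_p\lfloor
t_p/2\rfloor\leq\sigma_2(G)$. Let $N$ be the product of the Sylow
$p$-subgroups of $Z^2$ for which $p=2$ or $t_p\geq2$. A minimal base
$\Delta$ of $N$ has at most $r(N)\leq3\sigma_2(G)+1$ points.

The group of squares of $Z_{(\Delta)}$ embeds in $Z^2/N$, which is cyclic
of odd order. So Lemma \ref{lem-affine} applies to $Z_{(\Delta)}$. The
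solutions lie in at most $2^{\card{\Delta}}$ cosets of this group, one
for each choice of allowed images on $\Delta$, and we search each coset.
\end{proof}

\subsection{Unrestricted lists}

For $k=\infty$ we simply enumerate $G$. The following bound is what we
need about its order.

\begin{lemma}\label{lem-order}
For every $t$ there is a constant $c_t$ with the following property. If
$G$ has degree $n$, and all its Abelian subgroups have order at most $h$
and can be generated by $t$ elements, then $\card{G}\leq(hn)^{c_t}$.
\end{lemma}
\begin{proof}
A maximal Abelian normal subgroup of a nilpotent group is its own
centralizer. So the Fitting subgroup $F$ of $G$ has order at most
$h^{t+1}$. A $p$-group of automorphisms of an Abelian $p$-group of rank
$t$ has at most $t(5t-1)/2$ generators \cite[Lemma 5]{Roseblade65}. So
every nilpotent subgroup of $G$, and hence every elementary Abelian
section, can be generated by $3t^2$ elements.

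Let $F^*$ be the generalized Fitting subgroup. Then $F^*/F$ is a direct
product of non-Abelian simple groups. They have even order, so there are
at most $3t^2$ of them. Their costs are $\bigO(t^2)$ by Lemma
\ref{lem-cells}, and their prime divisors are at most $n$. Hence
$\card{F^*/F}$ is at most a power of $n$ that depends only on $t$. Simple
groups are generated by two elements, so $F^*$ is generated by $9t^2$.
Since $C_G(F^*)\leq F^*$, we obtain
$\card{G}\leq\card{F^*}\,\card{\mathrm{Aut}(F^*)}\leq\card{F^*}^{9t^2+1}$.
\end{proof}

\section{Hardness results}\label{sec-hard}

\subsection{Reductions to Abelian subgroups}

A \emph{positive 3-clause} is a set of three propositional variables. A
set $S$ of such clauses is \emph{1-satisfiable} if some interpretation
makes exactly one variable true in each clause. For $3\leq k<\infty$ the
reduction below is that of \cite{BE11}, with the prime allowed to depend
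on the variable.

\begin{lemma}\label{lem-red}
Let $2\leq k\leq\infty$, let $G$ be a group and
$t=\lfloor\sigma_k(G)/6\rfloor$. There is a list of $\bigO(t)$ integers,
all at most $\mu(G)$, with the following property. From this list and any
set $S$ of at most $t$ positive 3-clauses, one can compute in time
polynomial in $t$ and $\mu(G)$ a permutation group $Z$, isomorphic to an
Abelian subgroup of $G$, and a $k$-constraint that has a solution in $Z$
iff $S$ is 1-satisfiable.
\end{lemma}
\begin{proof}
The list gives the orders of the cyclic factors of a suitable Abelian
subgroup of $G$, and $Z$ is the product of the factors that are used
below. These orders will be prime powers, so they are at most $\mu(G)$.

We write $Z$ additively, and describe the instance by conditions
$h_i(z)\in R_i$. Here $h_i:Z\to A_i$ is a morphism of Abelian groups,
$R_i\subseteq A_i$ has at most $k$ elements, and the kernels of the $h_i$
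intersect trivially. Such conditions translate into a $k$-constraint as
follows. Let $z\in Z$ act on the disjoint union of the $A_i$ by $a\mapsto
a+h_i(z)$, and let $\cstr(a)=a+R_i$ for $a\in A_i$. This action is
faithful, and $z$ satisfies $\cstr$ iff it satisfies all the conditions.
In each case there will be $\bigO(t^2)$ conditions, with
$\card{A_i}\leq\mu(G)^3$. Note that at most $3t$ variables occur in $S$.

For $3\leq k<\infty$, give each variable its own factor of prime order.
For each clause, require that the projection of $z$ on the three
corresponding factors be $(1,0,0)$, $(0,1,0)$ or $(0,0,1)$.

For $k=2$, give each clause its own factor $\Zn{m}\times\Zn{m}$, where we
may assume that $m$ is 4 or an odd prime. If $(x,y)$ is the component of
$z$ in this factor, assign the values $x$, $y$ and $1-x-y$ to the three
occurrences of variables in the clause. Require that each value be 0 or
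1. For any two occurrences of the same variable, require that the pair of
their values be $(0,0)$ or $(1,1)$. After moving the constants, these
conditions have the form $h(z)\in R$ with $\card{R}=2$. Since $m\geq3$,
three values in $\set{0,1}$ add up to 1 modulo $m$ iff exactly one of
them is 1.

For $k=\infty$, decompose an Abelian subgroup of largest order into
cyclic factors of prime power orders $m_i$. Then $\sum_i\lfloor\log
m_i\rfloor\geq\sigma_\infty(G)/2\geq3t$. Give each variable its own
binary digit, among the $\lfloor\log m_i\rfloor$ lowest digits of some
coordinate $z_i\in\set{0,\ldots,m_i-1}$. Every $z$ defines an
interpretation, and every interpretation arises. Each clause is then a
condition on the projection of $z$ on at most three factors.
\end{proof}

\subsection{The tractable classes}

An arbitrary class of groups may be very sparse, or even undecidable, so
we cannot expect its hardness to follow from $\mathrm{P}\neq\mathrm{NP}$.
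We use the following assumption.
\begin{itemize}
\item[(H)] There is a $\delta>0$ such that, for all large enough $t$,
  every Boolean circuit that decides 1-satisfiability for the sets of at
  most $t$ positive 3-clauses has size at least $2^{\delta t}$.
\end{itemize}
By the sparsification lemma \cite{IPZ01} and the usual linear size
reduction, (H) follows from the non-uniform exponential time hypothesis,
in the form stating that 3-SAT on $v$ variables needs circuits of size
$2^{\Omega(v)}$ for all large $v$.

\begin{theorem}\label{thm-class}
Let $\cls$ be a subgroup-closed class of finite groups and let $2\leq
k\leq\infty$.
\begin{enumerate}
\item[(a)] If there is a constant $c$ such that $\sigma_k(G)\leq
  c\log\mu(G)$ for all $G\in\cls$, then $\gc_k(\cls)$ can be solved in
  polynomial time.
\item[(b)] If there is no such constant and (H) holds, then $\gc_k(\cls)$
  cannot be solved in polynomial time, even on the Abelian members of
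  $\cls$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) In any instance $\mu(G)\leq n$. For finite $k$ the result therefore
follows from Theorems \ref{thm-k} and \ref{thm-2}. Let $k=\infty$. If
$\Zn{p}^t\in\cls$ then $p^t\leq(tp)^c$, which bounds $t$ in terms of $c$.
As $\cls$ is subgroup-closed, Lemma \ref{lem-order} applies with this
bound and $h=n^c$. So $G$ has polynomial order and can be enumerated.

(b) Choose a sequence of groups $G\in\cls$ along which
$\sigma_k(G)/\log\mu(G)$ tends to infinity, and let
$t=\lfloor\sigma_k(G)/6\rfloor$. Then $t$ tends to infinity and
$\mu(G)=2^{o(t)}$. Suppose there is a polynomial algorithm for the
Abelian members of $\cls$. Compose it with the reduction of Lemma
\ref{lem-red}, with the list of integers built in. This gives circuits
for 1-satisfiability of size polynomial in $t$ and $\mu(G)$, hence of
size $2^{o(t)}$, for infinitely many $t$. This contradicts (H).
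\end{proof}

\begin{corollary}
Assume (H), let $\cls$ be subgroup-closed and let $2\leq k\leq\infty$.
Then $\gc_k(\cls)$ is polynomial iff its restriction to Abelian groups
is. Moreover, if $\gc_3(\cls)$ is polynomial then so is $\gc_k(\cls)$ for
every finite $k$.
\end{corollary}

\begin{example}
Under (H) the three regimes are distinct. Consider the groups whose Sylow
subgroups of odd order are cyclic and that do not contain
$\Zn{4}\times\Zn{4}$. This class includes all cyclic groups, all
elementary Abelian 2-groups and all the groups $\PSL(2,p)$ with $p$
prime. It has $\sigma_2=0$, so it is tractable for $k=2$, but it is not
for $k=3$. Next consider, for all primes $p$, the $p$-groups whose
Abelian subgroups have rank at most $\log p$. This class is tractable for
every finite $k$, but not for $k=\infty$.
\end{example}

\section{Conclusion and perspectives}\label{sec-concl}

The largest size of a minimal base of a finite group, over all its
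faithful actions, lies between $r(G)$ and $c_0\,r(G)$. As a consequence,
and under (H), the tractability of group constraints on a subgroup-closed
class depends only on its Abelian members. For $3\leq k<\infty$, plain
enumeration on a minimal base is polynomial on every such class that
admits a polynomial algorithm at all. For $k=2$ linear algebra enlarges
the tractable range, and Theorem \ref{thm-class} says exactly how far.

We have made no attempt to optimize $c_0$. The symmetric groups show that
$c_0\geq2$, and the best value remains to be found, even for solvable
groups. It would also be interesting to prove Theorem \ref{thm-base}
without the classification of finite simple groups.

Finally, our classes are classes of abstract groups, in which every
action and every subgroup is allowed. Restricting the action can make the
problem easier: in the natural action of $\Sym{n}$ it is bipartite
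matching. A classification of the tractable actions is left open.

\end{document}
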